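\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{method}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{A Short Proof of Convergence to Lifted Stationary Points\\ in Sparse Optimization with Complementarity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Liu and Chen on sparse optimization with complementarity constraints. The theorem concerns a mathematical program with complementarity constraints (MPCC) and a capped-$\ell_1$ objective. It states that accumulation points of an approximation method are MPCC lifted-stationary under the MPCC linear independence constraint qualification. Our proof uses the invariance of the product $ab$ under the scaling $(a,b)\mapsto(e^sa,e^{-s}b)$. This invariance gives one equation and one inequality for each pair of multipliers. Neither involves the relaxation parameter or an active set, and at a complementary point they are exactly the required multiplier conditions. The theorem follows by taking one convergent subsequence. No constraint qualification for the relaxed problems and no estimate of multipliers is needed.

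\medskip
\noindent\textbf{Keywords} Sparse solution $\cdot$ Complementarity constraints $\cdot$ Lifted stationary point $\cdot$ Scholtes relaxation $\cdot$ Fritz John multipliers
\end{abstract}

\section{Introduction}

Let $G,H:\R^n\to\R^m$ be of class $C^1$. A sparsest solution of the complementarity system defined by $G$ and $H$ is a minimizer of
\begin{equation}\tag{$P_0$}\label{P0}
\begin{split}
\min\ &\|x\|_0\\
{\rm s.t.}\ &G(x)\ge0,\ H(x)\ge0,\ G(x)^TH(x)=0,
\end{split}
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$.

Bian and Chen \cite{BC} treated cardinality penalties by means of the capped-$\ell_1$ function $\Phi(x):=\sum_{i=1}^n\min\{1,|x_i|/\nu\}$, where $\nu>0$. In \cite{LC}, Liu and Chen applied this function to problem (\ref{P0}) and studied
\begin{equation}\tag{$R_\nu$}\label{Rv}
\begin{split}
\min\ &\Phi(x)\\
{\rm s.t.}\ &G(x)\ge0,\ H(x)\ge0,\ G(x)^TH(x)=0.
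\end{split}
\end{equation}
This is a mathematical program with complementarity constraints (MPCC). Their method follows the relaxation approach of Scholtes \cite{Sch} and computes approximate stationary points of
\begin{equation}\tag{$R_{\nu,\sigma}$}\label{Rvs}
\begin{split}
\min\ &\Phi(x)\\
{\rm s.t.}\ &G(x)\ge0,\ H(x)\ge0,\ G(x)^TH(x)\le\sigma
\end{split}
\end{equation}
as $\sigma\to0$. Their main result \cite[Theorem 3]{LC} says that an accumulation point satisfying the MPCC linear independence constraint qualification (MPCC-LICQ) is MPCC lifted-stationary for problem (\ref{Rv}). This notion combines the lifted stationarity of Pang, Razaviyayn and Alvarado \cite{PRA} with the Clarke (C-) stationarity of Scheel and Scholtes \cite{SS}.

The proof in \cite{LC} builds on the work of Guo and Chen \cite{GC} and has five steps.
\begin{enumerate}
\item[(a)] MPCC-LICQ implies the ordinary LICQ at nearby feasible points of problem (\ref{Rvs}) for small $\sigma>0$. This is quoted from \cite[Proposition 3.1]{GC}.
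\item[(b)] The chain rule for normal cones \cite[Theorem 6.14]{RW} then gives Karush--Kuhn--Tucker (KKT) multipliers $\alpha,\beta,\gamma$ for the three groups of constraints. They are combined into
\begin{equation}\label{kkt}
u=\alpha-\gamma H(x),\qquad v=\beta-\gamma G(x).
\end{equation}
\item[(c)] The terms belonging to constraints that are inactive at the limit are removed. For this step the reader is referred to the proof of \cite[Theorem 4.1]{GC}.
\item[(d)] A second use of MPCC-LICQ bounds the remaining multipliers.
\item[(e)] The sign of $u_iv_i$ is computed from (\ref{kkt}).
\end{enumerate}
For smooth objectives, convergence of KKT points to C-stationary points is due to Scholtes \cite{Sch}. Hoheisel, Kanzow and Schwartz \cite{HKS} weakened the constraint qualification by an argument with normalized multipliers, and Kanzow and Schwartz \cite{KS} allowed inexact KKT points. These results take multipliers of the relaxed problems as given, so a step like (a) is still needed when the stopping rule is stated with a normal cone, as in \cite{LC}. The recent analysis of another regularization by L\"ammel and Shikhman \cite[Theorems 2.6 and 3.1]{LS} also proceeds by comparing active sets along the sequence.

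This paper makes the following contributions.
\begin{itemize}
\item We show by a scaling argument that, for every $\sigma\ge0$, the multipliers $u$ and $v$ attached to $G$ and $H$ satisfy
\[
u_iG_i(x)=v_iH_i(x),\qquad u_iv_i\ge0,\qquad i=1,\dots,m.
\]
These relations pass to limits, and at a feasible point of problem (\ref{Rv}) they are the multiplier conditions of MPCC lifted-stationarity.
\item We deduce the full theorem of Liu and Chen by one passage to the limit. Steps (a), (c) and (d) are not needed, and $\alpha,\beta,\gamma$ are never introduced. MPCC-LICQ is used once, at the limit point. The only outside tool is the general chain rule already used in (b), which we also prove.
\item The same proof covers $\sigma=0$, where (a) fails. It also works under a weaker constraint qualification and for componentwise relaxations.
\end{itemize}
Fritz John multipliers and their normalization are classical. For KKT multipliers, the equation above is implicit in (\ref{kkt}), and the inequality is step (e). What we add is to derive both from a symmetry, without a constraint qualification, and to use them in place of the active-set analysis.

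Section 2 fixes the notation and states the chain rule. Section 3 recalls MPCC lifted-stationarity and proves the two multiplier relations. Section 4 proves the convergence theorem, and Section 5 concludes.

\section{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\cB_\delta(x)$ for the closed ball of radius $\delta$ about $x$, and $\nabla F(x)$ for the transpose of the Jacobian of $F$. For $\sigma\ge0$, put
\[
\cC_\sigma:=\{(a,b)\in\R^m_+\times\R^m_+: a^Tb\le\sigma\},\qquad
\cS_\sigma:=\{x\in\R^n:(G(x),H(x))\in\cC_\sigma\}.
\]
Thus $\cS_\sigma$ and $\cS:=\cS_0$ are the feasible sets of problems (\ref{Rvs}) and (\ref{Rv}). Each $x\in\cS$ partitions $\{1,\dots,m\}$ into
\begin{gather*}
\cI_{+0}(x):=\{i:G_i(x)>0=H_i(x)\},\qquad \cI_{0+}(x):=\{i:G_i(x)=0<H_i(x)\},\\
\cI_{00}(x):=\{i:G_i(x)=H_i(x)=0\}.
\end{gather*}

The regular and limiting normal cones of a closed set $\Omega$ at $z\in\Omega$ are
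\begin{align*}
\hat\cN_\Omega(z)&:=\{y: y^T(z'-z)\le o(\|z'-z\|)\ \text{for } z'\in\Omega\},\\
\cN_\Omega(z)&:=\{y: (z^k,y^k)\to(z,y)\ \text{for some } z^k\in\Omega,\ y^k\in\hat\cN_\Omega(z^k)\}.
\end{align*}
In particular, if a smooth curve $c$ has $c(0)=z$ and $c(s)\in\Omega$ for $s\ge0$, then
\begin{equation}\label{curve}
y^Tc'(0)\le0\quad\text{for all } y\in\hat\cN_\Omega(z).
\end{equation}
We use the chain rule in Fritz John form, which holds without any constraint qualification.

\begin{lemma}[{cf.\ \cite[Theorem 6.14]{RW}}]\label{FJ}
Let $F:\R^n\to\R^r$ be of class $C^1$, let $\cC\subseteq\R^r$ be closed, and let $\Omega=F^{-1}(\cC)$. For any $x\in\Omega$ and $w\in\cN_\Omega(x)$, there are $t\ge0$ and $y\in\cN_\cC(F(x))$ such that
\[
tw=\nabla F(x)y,\qquad t+\|y\|=1.
\]
\end{lemma}

Indeed, if $\nabla F(x)y=0$ for some nonzero $y\in\cN_\cC(F(x))$, take $t=0$ and rescale $y$. If there is no such $y$, the cited theorem states that $\cN_\Omega(x)\subseteq\nabla F(x)\cN_\cC(F(x))$; take $t=1$ and rescale $(t,y)$. The lemma has nothing to do with complementarity. Its standard proof is included in Appendix A.

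\section{Problem (\ref{Rv}) and its approximation problem (\ref{Rvs})}

\subsection{Stationarity conditions for problem (\ref{Rv})}

Each summand of $\Phi$ is a difference of convex functions:
\[
\min\{1,|s|/\nu\}=|s|/\nu-\max_{j=1,2,3}\theta_j(s),\qquad
\theta_1(s)=0,\quad\theta_2(s)=s/\nu-1,\quad\theta_3(s)=-s/\nu-1.
\]
Let $\cD(s)$ be the set of indices $j$ attaining the maximum. The derivatives $\theta_j'$ are constants, and for $d\in\{1,2,3\}^n$ we write $\theta'_d:=(\theta'_{d_1},\dots,\theta'_{d_n})^T$. The objective enters both the stationarity condition and the algorithm of \cite{LC} only through the set
\[
\Lambda(x):=\bigl\{p/\nu-\theta'_d:\ p\in\partial\|\cdot\|_1(x),\ d_i\in\cD(x_i)\ \text{for } i=1,\dots,n\bigr\},
\]
where $\partial$ is the convex subdifferential. We need only that
\begin{equation}\label{Lambda}
\Lambda(x)\subseteq[-2/\nu,2/\nu]^n\ \text{for all } x,\quad\text{and the graph of $\Lambda$ is closed.}
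\end{equation}
The bound is clear. The graph is a finite union over $d$ of closed sets, since $p\in\partial\|\cdot\|_1(x)$ and $d_i\in\cD(x_i)$ are defined by nonstrict inequalities between continuous functions.

\begin{definition}
MPCC-LICQ holds at $x^*\in\cS$ if the gradients $\nabla G_i(x^*)$ with $G_i(x^*)=0$ and $\nabla H_i(x^*)$ with $H_i(x^*)=0$ together form a linearly independent family.
\end{definition}

\begin{definition}[{\cite[Definition 3]{LC}}]\label{lifted}
A point $x^*\in\cS$ is MPCC lifted-stationary for problem (\ref{Rv}) if some $u,v\in\R^m$ satisfy
\begin{equation}\label{stat}
\nabla G(x^*)u+\nabla H(x^*)v\in\Lambda(x^*)
\end{equation}
and
\begin{equation}\label{signs}
u_i=0\ \ (i\in\cI_{+0}(x^*)),\qquad v_i=0\ \ (i\in\cI_{0+}(x^*)),\qquad u_iv_i\ge0\ \ (i\in\cI_{00}(x^*)).
\end{equation}
\end{definition}

Here (\ref{stat}) is written in vector form, as in \cite[(13)]{LC}. Condition (\ref{signs}) can be stated without index sets. For $x^*\in\cS$ it is equivalent to
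\begin{equation}\label{free}
u_iG_i(x^*)=v_iH_i(x^*),\qquad u_iv_i\ge0,\qquad i=1,\dots,m,
\end{equation}
because the equation says $u_i=0$ on $\cI_{+0}(x^*)$, says $v_i=0$ on $\cI_{0+}(x^*)$, and is vacuous on $\cI_{00}(x^*)$.

\subsection{Multipliers of problem (\ref{Rvs})}

The advantage of the form (\ref{free}) is that it already holds before the limit is taken.

\begin{lemma}\label{scaling}
Let $\sigma\ge0$, $(a,b)\in\cC_\sigma$ and $(u,v)\in\cN_{\cC_\sigma}(a,b)$. Then
\[
u_ia_i=v_ib_i,\qquad u_iv_i\ge0,\qquad i=1,\dots,m.
\]
\end{lemma}

\begin{proof}
Both relations pass to limits, so we may assume $(u,v)\in\hat\cN_{\cC_\sigma}(a,b)$. Fix $i$. Replacing $(a_i,b_i)$ by $(e^sa_i,e^{-s}b_i)$ keeps the point in $\cC_\sigma$ for every $s\in\R$. Applying (\ref{curve}) in both directions gives $u_ia_i=v_ib_i$. Consequently
\[
(a_i+b_i)\,u_iv_i=b_iv_i^2+a_iu_i^2\ge0,
\]
which proves $u_iv_i\ge0$ unless $a_i=b_i=0$. In that case each of $a_i$ and $b_i$ can be increased alone without leaving $\cC_\sigma$. Then (\ref{curve}) gives $u_i\le0$ and $v_i\le0$, so again $u_iv_i\ge0$.
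\end{proof}

The next example shows that the index-set form (\ref{signs}) need not hold before the limit. This is why step (c) requires an estimate.

\begin{example}
Let $n=m=1$, $\nu=2$, $G(x)=1+x$ and $H(x)=1-x$. For $0<\sigma<1$, put $x_\sigma=\sqrt{1-\sigma}$. Then $\cS_\sigma=\{x:x_\sigma\le|x|\le1\}$, and $x_\sigma$ is a global minimizer of problem (\ref{Rvs}). Its KKT multipliers are $\alpha=\beta=0$ and $\gamma=1/(4x_\sigma)$, so (\ref{kkt}) gives
\[
u=-\frac{1-x_\sigma}{4x_\sigma},\qquad v=-\frac{1+x_\sigma}{4x_\sigma}.
\]
The constraint $G\ge0$ is inactive at the limit $x^*=1$, yet $u\ne0$ for every $\sigma$. By contrast, the relations $uG(x_\sigma)=vH(x_\sigma)$ and $uv\ge0$ hold exactly.
\end{example}

\section{Convergence of the algorithm for problem (\ref{Rv})}

In our notation, Algorithm 1 of \cite{LC} reads as follows.

\begin{method}[Approximation method]\label{alg}
Fix $x^0\in\R^n$ and nonnegative sequences $\sigma_k\to0$ and $\epsilon^k\to0$. For $k=1,2,\dots$, starting from $x^{k-1}$, compute a point $x^k\in\cS_{\sigma_k}$ for which
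\begin{equation}\label{stop}
\zeta^k\in\Lambda(x^k)+\cN_{\cS_{\sigma_k}}(x^k)\quad\text{for some $\zeta^k$ with } \|\zeta^k\|\le\epsilon^k.
\end{equation}
\end{method}

\begin{theorem}[{\cite[Theorem 3]{LC}}]\label{main}
If $x^*$ is an accumulation point of the iterates of Algorithm \ref{alg}, then $x^*\in\cS$. If in addition MPCC-LICQ holds at $x^*$, then $x^*$ is MPCC lifted-stationary for problem (\ref{Rv}).
\end{theorem}

\begin{proof}
Since $x^k\in\cS_{\sigma_k}$ and $\sigma_k\to0$, continuity gives $x^*\in\cS$. By (\ref{stop}), there is $\xi^k\in\Lambda(x^k)$ with $\zeta^k-\xi^k\in\cN_{\cS_{\sigma_k}}(x^k)$. Apply Lemma \ref{FJ} with $F=(G,H)$ and $\cC=\cC_{\sigma_k}$, and then Lemma \ref{scaling}. We obtain $t_k\ge0$ and $u^k,v^k\in\R^m$ such that
\begin{gather*}
t_k(\zeta^k-\xi^k)=\nabla G(x^k)u^k+\nabla H(x^k)v^k,\qquad t_k+\|(u^k,v^k)\|=1,\\
u_i^kG_i(x^k)=v_i^kH_i(x^k),\qquad u_i^kv_i^k\ge0,\qquad i=1,\dots,m.
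\end{gather*}
By (\ref{Lambda}) and the normalization, there is a subsequence along which $(x^k,\xi^k,t_k,u^k,v^k)$ converges to some $(x^*,\xi,t,u,v)$ with $\xi\in\Lambda(x^*)$. In the limit,
\begin{equation}\label{limit}
-t\xi=\nabla G(x^*)u+\nabla H(x^*)v,\qquad t+\|(u,v)\|=1,
\end{equation}
and $(u,v)$ satisfies (\ref{free}), hence (\ref{signs}). In particular, only gradients of active constraints occur in (\ref{limit}). If $t=0$, then (\ref{limit}) is a nontrivial linear relation among them, contrary to MPCC-LICQ. So $t>0$, and the multipliers $-(u,v)/t$ satisfy (\ref{stat}) and (\ref{signs}).
\end{proof}

\begin{remark}
It matters which multipliers are normalized. At every $x^*\in\cS$, the inequalities $G\ge0$, $H\ge0$, $G^TH\le0$ have the abnormal multiplier $(\alpha,\beta,\gamma)=(H(x^*),G(x^*),1)$. Hence normalizing $(t,\alpha,\beta,\gamma)$ would give no contradiction when $t=0$. Under (\ref{kkt}) this multiplier becomes $(u,v)=0$, so it is excluded when Lemma \ref{FJ} is applied to the set $\cC_\sigma$ itself.
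\end{remark}

\begin{remark}
The proof allows $\sigma_k=0$ and any $\nu>0$, and it does not use the standing assumption $0\notin\cS$ of \cite{LC}. It also gives the following extensions without change.

(i) MPCC-LICQ can be replaced by the condition that $(u,v)=0$ is the only solution of $\nabla G(x^*)u+\nabla H(x^*)v=0$ satisfying (\ref{signs}). This is a form of the basic Clarke constraint qualification in \cite[Definition 2.9]{WTMP}. It is strictly weaker than MPCC-LICQ, as $G(x)=H(x)=x-1$ on $\R$ shows.

(ii) The set $\cC_{\sigma_k}$ can be replaced by $\{(a,b)\ge0:(a_1b_1,\dots,a_mb_m)\in P_k\}$, where $P_k\subseteq\cB_{\sigma_k}(0)$ is any closed subset of $\R^m$. Indeed, the curves in the proof of Lemma \ref{scaling} preserve every product $a_ib_i$. This includes the componentwise schemes $G_i(x)H_i(x)\le\tau_k$ and $G_i(x)H_i(x)=\tau_k$ with $\tau_k\downarrow0$.
\end{remark}

\section{Conclusion}

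We have reproved the convergence theorem of Liu and Chen for problem (\ref{Rv}). Lemma \ref{scaling} shows that the multiplier conditions of MPCC lifted-stationarity, written in the form (\ref{free}), hold for every problem (\ref{Rvs}) because of a scaling symmetry. Theorem \ref{main} then follows from the Fritz John rule and compactness. The argument is independent of how the points in (\ref{stop}) are computed, and we have not revisited the subproblem solvers of \cite{LC}.

\bigskip
\noindent\textbf{Appendix A.} \emph{Proof of Lemma \ref{FJ}.}
This is the classical penalty argument; see \cite{McS} and \cite[Chapter 6]{RW}. It suffices to find, for every $\varepsilon>0$, points $x'\in\R^n$, $z\in\cC$ and a vector $y\in\hat\cN_\cC(z)$ with
\begin{equation}\label{fuzzy}
\|x'-x\|\le\varepsilon,\qquad\|z-F(x)\|\le\varepsilon,\qquad\|\nabla F(x')y-w\|\le\varepsilon.
\end{equation}
Any accumulation point of $(1,y)/(1+\|y\|)$ as $\varepsilon\downarrow0$ then has the required properties. By the definition of $\cN_\Omega$ and the continuity of $F$, it is enough to prove (\ref{fuzzy}) when $w\in\hat\cN_\Omega(x)$.

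In this case there is $\delta>0$ such that
\[
f(x'):=\varepsilon\|x'-x\|-w^T(x'-x)>0\quad\text{for all } x'\in\Omega\cap\cB_\delta(x),\ x'\ne x.
\]
For $j=1,2,\dots$, let $(x^j,z^j)$ minimize $f(x')+\frac j2\|F(x')-z\|^2$ over $(x',z)\in\cB_\delta(x)\times\cC$. A minimizer exists because the sublevel sets are compact. Comparison with $(x,F(x))$ gives
\[
f(x^j)+\tfrac j2\|F(x^j)-z^j\|^2\le0.
\]
Since $f$ is bounded on the ball, $F(x^j)-z^j\to0$. Every accumulation point of $\{x^j\}$ therefore lies in $\Omega\cap\cB_\delta(x)$ and has $f\le0$, so it equals $x$. Thus $x^j\to x$ and $z^j\to F(x)$.

Put $y^j:=j(F(x^j)-z^j)$. Minimality in $z$ gives $(y^j)^T(z-z^j)\le\frac j2\|z-z^j\|^2$ for all $z\in\cC$, so $y^j\in\hat\cN_\cC(z^j)$. For large $j$, the point $x^j$ is interior to the ball. There it minimizes the sum of the $\varepsilon$-Lipschitz function $\varepsilon\|\cdot-x\|$ and a smooth function whose gradient at $x^j$ is $\nabla F(x^j)y^j-w$. This gradient must have norm at most $\varepsilon$. Hence $(x^j,z^j,y^j)$ satisfies (\ref{fuzzy}) for large $j$.\qed

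\end{document}
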